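# Multinoulli Mixtures: Lossless Relaxations without Poor Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multinoulli Extension (ME) of Zhang et al. turns partition-constrained subset selection into maximizing the expected value of a random feasible set. For monotone $\alpha$-weakly DR-submodular objectives, its stationary points guarantee only $\frac{\alpha^2}{1+\alpha^2}$ of the optimum. The known way to obtain $1-e^{-\alpha}$ at every stationary point is to optimize a surrogate instead. We ask how good the worst stationary point can be when the objective must remain the true expected value and only the parametrization may change.

We show that the answer is $1-e^{-\alpha}$. A mixture of $O(\epsilon^{-1}\log\epsilon^{-1})$ scaled MEs attains $1-e^{-\alpha}-\epsilon$ at every stationary point, saddles included, and such mixtures need $\Omega(1/\epsilon)$ components. A second construction is a polynomial on a product of simplices and does not use $\alpha$. Conversely, no relaxation of this kind with subexponential dimension beats $1-e^{-\alpha}$. If its maximum always equals the discrete optimum, it cannot beat $\frac{\alpha^2}{1+\alpha^2}$. For $\gamma$-weakly submodular objectives with $\gamma<1$, this exactness forces ratio zero, whereas our mixture matches the ratio of the recent Poisson exchange algorithm.

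## I. Introduction

Many selection tasks ask for a valuable subset with a limited number of items from each of several communities. One approach is to parametrize a random feasible set and run gradient ascent on its expected value. Such a relaxation is *lossless* for every set function, because drawing a sample is all the rounding it needs. The Multinoulli Extension [1] is the basic example, and it is also the objective of policy gradient with independent categorical policies [6], [7].

Its weakness lies in its stationary points. Even for submodular objectives, they may have only half the optimal value. Zhang et al. [1] repair this with a non-oblivious auxiliary function. That function depends on structural parameters of the objective, and its value is no longer the value of the returned set. This suggests keeping the objective and changing the sampler.

> **Q1:** Is there a lossless relaxation of polynomial size in which *every* stationary point attains the optimal approximation ratio?

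The question concerns the entire landscape, so a good initialization or schedule does not answer it. The simplex of all distributions on feasible sets has no poor stationary point, but its dimension is exponential.

> **Q2:** What must a small relaxation give up to have this property, and how many priors does it need?

**Our Contributions.**

1. We construct the *Rotating ME*, a mixture of $O(\epsilon^{-1}\log\epsilon^{-1})$ scaled MEs. All its stationary points have ratio at least $1-e^{-\alpha}-\epsilon$. For weakly submodular objectives, they attain the ratios of Fu et al. [11], up to $\epsilon$ (Theorem 1).
2. We construct the parameter-free *Unrolled ME*. Up to $\epsilon$, it attains both auxiliary-function guarantees of [1], simultaneously for all $\alpha,\gamma,\beta$ (Theorem 2).
3. We prove that $1-e^{-\alpha}$ is optimal among all lossless relaxations of subexponential dimension, and that $\frac{\alpha^2}{1+\alpha^2}$ is optimal among those that preserve the optimum exactly (Theorem 3). No computational assumption is used.
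4. We show that mixtures of scaled MEs need $\Omega(1/\epsilon)$ components, however many parameters control their weights and scales. One component cannot beat $1/2$ (Theorem 4).

**Table I.** Guarantees at every stationary point. Here $\gamma<1$ and $\rho_\gamma=1-(\frac{\gamma}{2-\gamma})^{\gamma^2/(2-2\gamma)}$.

| Objective | Equals the output's value? | Para-free? | Priors | $\alpha$-weakly DR | $\gamma$-weakly submodular |
|---|---|---|---|---|---|
| ME [1] | yes | yes | 1 | $\frac{\alpha^2}{1+\alpha^2}$ | 0 |
| Auxiliary function [1] | no | no | 1 | $1-e^{-\alpha}$ | needs $\beta$ |
| **Rotating ME** | yes | no | $\tilde O(1/\epsilon)$ | $1-e^{-\alpha}-\epsilon$ | $\rho_\gamma-\epsilon$ |
| **Unrolled ME** | yes | yes | polynomial | $1-e^{-\alpha}-\epsilon$ | needs $\beta$ |

## II. Related Work

**Stationary Points and Non-oblivious Functions:** Hassani et al. [2] proved the tight ratio $1/2$ for stationary points of monotone DR-submodular functions. Surrogates with ratio $1-1/e$ were developed for local search [3] and for gradient methods [4], [5], and were adapted to categorical extensions in [1], [6]. Our exponential weights are the integrating factor used in those works and in continuous greedy [8].

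**Weakly Submodular Maximization:** Harshaw et al. [9] showed that polynomially many value queries cannot beat $1-e^{-\alpha}$. Thiery and Ward [10] introduced the upper ratio $\beta$. Fu et al. [11] obtained $\rho_\gamma$ over matroids, together with a refinement using $\beta$, by a Poisson exchange process. These results concern algorithms rather than stationary points.

**Landscapes of Solution Samplers:** Caramanis et al. [12] asked for compact samplers with benign landscapes. Their construction assumes that the objective is linear in polynomially many features, adds an entropy regularizer, and may be hard to sample. Ours need no features or regularizer and can be sampled efficiently.

For coverage games with local utilities, Ramaswamy et al. [13] showed that price of stability $1$ forces price of anarchy at most $1/2$. Theorem 3 exhibits a similar tension for arbitrary parametrizations.

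## III. Notations and Preliminaries

**Partition Constraints:** The ground set has $n$ elements, divided into communities $\mathcal V_1,\dots,\mathcal V_K$. The family $\mathcal C$ of feasible sets consists of the sets with at most one element in each community. A *base* is a feasible set of size $K$. Objectives $f$ are monotone with $f(\emptyset)=0$, and $\mathrm{OPT}=\max_{\mathcal C}f$. We write $f(B|A)=f(A\cup B)-f(A)$.

**Weak Submodularity:** The function $f$ is *$\alpha$-weakly DR-submodular* if $f(v|A)\ge\alpha f(v|B)$ whenever $A\subseteq B$ and $v\notin B$. It is *$(\gamma,\beta)$-weakly submodular* if, for all $A\subseteq B$,
$$\sum_{v\in B\setminus A}f(v|A)\ge\gamma f(B|A),\qquad \sum_{v\in B\setminus A}f(v|B-v)\le\beta f(B|A).$$
Here $\alpha,\gamma\in(0,1]$ and $\beta\ge1$. Taking $\beta=\infty$ drops the second condition and gives the *$\gamma$-weakly submodular* functions.

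**General Budgets:** A community with budget $B_k$ can be replaced by $B_k$ copies with budget one, with $f$ evaluated on the underlying elements. A repeated copy has marginal value zero, so OPT and the three inequalities are preserved. Our constructions therefore cover all budgets, with $n$ and $K$ referring to the enlarged instance.

**Multinoulli Extension:** Let $P=\{x\ge0:\sum_{v\in\mathcal V_k}x_v\le1\ \forall k\}$. We call its points *priors*. To sample $S$ from $x\in P$, each community independently draws $v$ with probability $x_v$, and draws nothing with the remaining probability. The ME is $F(x)=\mathbb E f(S)$. It is affine in the block of each community. With $S_{-k}=S\setminus\mathcal V_k$,
$$\partial_vF(x)=\mathbb E f(v|S_{-k})\in[0,\mathrm{OPT}]\qquad(v\in\mathcal V_k).\tag{1}$$
By [1, Theorem 2], every optimal set $O$ and every $x\in P$ satisfy
$$\langle\nabla F(x),\mathbf 1_O\rangle\ge a\,\mathrm{OPT}-bF(x).\tag{2}$$
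Here $(a,b)=(\alpha,\alpha)$ in the weakly DR case. In the $(\gamma,\beta)$ case with finite $\beta$, $(a,b)=(\gamma^2,\phi)$, where $\phi=\beta(1-\gamma)+\gamma^2$.

**Definition 1 (Lossless Relaxation).** A *lossless relaxation of dimension $D$* is a continuously differentiable map $\theta\mapsto\mu_\theta$ from $\Theta\subseteq\mathbb R^D$ to the probability distributions on $\mathcal C$, chosen independently of $f$. The domain $\Theta$ is a compact convex set, possibly multiplied by real lines along which $\mu$ is periodic. Put $H_f(\theta)=\mathbb E_{S\sim\mu_\theta}f(S)$ and
$$\mathrm{Gap}(\theta)=\max\{\langle\nabla H_f(\theta),\theta'-\theta\rangle:\ \theta'\in\Theta,\ \|\theta'-\theta\|_\infty\le1\}.$$
A point is *stationary* if its gap is zero. The relaxation is *exact* if $\max H_f=\mathrm{OPT}$ for every $f$.

With unit budgets, the ME is exact.

## IV. Multinoulli Mixtures

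### A. A Rate Inequality

Let $\Lambda(x)=\max_{v\in P}\langle\nabla F(x),v\rangle$. The weakly submodular case of the next lemma is the ME counterpart of the drift inequality in [11].

**Lemma 1 (Proof in Appendix A).** For all $y\in P$ and $z\in[0,1]$,
$$\Lambda(zy)\ge a(z)\big(\mathrm{OPT}-F(zy)\big).$$
Here $a(z)=\alpha$ for $\alpha$-weakly DR-submodular $f$. For $(\gamma,\beta)$-weakly submodular $f$,
$$a(z)=\frac{\gamma\zeta}{\zeta+2(1-\zeta)z},\qquad\zeta=\max\{\gamma,2-\beta\}.$$

Define $u(z)=\exp(-\int_z^1a)$ and $\rho=1-u(0)$. In the two cases,
$$\rho=1-e^{-\alpha}\qquad\text{and}\qquad\rho=1-\Big(\frac{\zeta}{2-\zeta}\Big)^{\frac{\gamma\zeta}{2(1-\zeta)}},$$
with the limiting value at $\zeta=1$. The second is the ratio of [11], and equals $\rho_\gamma$ when $\beta=\infty$.

### B. The Rotating ME

Each component of the mixture passes through a life cycle. It starts at scale zero, grows quickly to full scale, slowly loses weight, and is then reused. A common phase keeps the components at staggered ages.

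**Definition 2 (Rotating ME).** Fix $\epsilon\in(0,1/2]$. Let $M=\lceil\epsilon^{-1}\ln(1/\epsilon)\rceil+4$ and $c=1-e^{-\epsilon}$. The ramp
$$\sigma(t)=\int_0^t\max\{0,1-|s-1|\}\,ds$$
rises from $0$ to $1$ on $[0,2]$. For $t\in[0,M)$, define the scale and weight
$$z(t)=u^{-1}\big(1-\rho+\rho\sigma(t)\big),\qquad w(t)=c\,e^{-\epsilon t}\,u(z(t))\,\sigma(M-t).$$
The parameter is $\theta=(\lambda,y_1,\dots,y_M)\in\mathbb R\times P^M$, and component $j$ has age $t_j=(\lambda-j)\bmod M$. With probability $w(t_j)$, sample from the prior $z(t_j)y_j$. With the remaining probability, return $\emptyset$. Thus
$$H_f(\theta)=\sum_{j=1}^Mw(t_j)\,F\big(z(t_j)y_j\big).$$

**Theorem 1 (Proof in Appendix B).** The Rotating ME is a lossless relaxation of dimension $Mn+1$ with the following properties.

**1)** For every $f$ in the chosen class and every $\theta$,
$$H_f(\theta)\ge(\rho-5\epsilon)\,\mathrm{OPT}-2C\epsilon^{-2}\,\mathrm{Gap}(\theta),$$
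where $C=\max u'/\min u'$. In the weakly DR case, $C=e^\alpha$.

**2)** Every feasible set is returned with probability at least $1-3\epsilon$ at some $\theta$. In particular, $\max H_f\ge(1-3\epsilon)\mathrm{OPT}$.

**Remark 1.** The priors are separate, so old components cannot hold a young one at a poor point. Stationarity in a young prior makes its value grow with age at least at the continuous greedy rate. Stationarity in $\lambda$ says that this growth is balanced by the decay of the whole mixture, which is about $\epsilon H_f$. Hence $H_f$ must be large.

**Remark 2.** For submodular $f$, the proof also applies to the multilinear extension on any matroid polytope, with $a\equiv1$ and pipage rounding [8] in place of sampling. That version is lossless only for submodular objectives.

### C. The Unrolled ME

We next remove both the periodic coordinate and the dependence on structural parameters. The new parameter is an entire list of ascent directions, and the sampler stops at a random time along the resulting trajectory.

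**Definition 3 (Unrolled ME).** Fix $\epsilon\in(0,1/2]$ and set
$$\ell=\lceil K/\epsilon\rceil,\quad m=\ell^4,\quad\delta=\ell^{-3},\quad\kappa=\epsilon/m,\quad N=\lceil\kappa^{-1}\ln(1/\epsilon)\rceil,\quad T=m+N.$$
For $\theta=(v_1,\dots,v_T)\in P^T$, let $x_0=0$ and
$$x_t=\begin{cases}x_{t-1}+v_t/m,&t\le m,\\(1-\delta)x_{t-1}+\delta v_t,&t>m.\end{cases}$$
Draw $t\in[T]$ with probability proportional to $w_t=(1-\kappa)^{\max\{t-m,0\}}$, and sample from $x_t$.

**Theorem 2 (Proof in Appendix C).** The Unrolled ME is a lossless relaxation, and $H_f$ is a polynomial of degree at most $K$.

**1)** If $f$ satisfies (2) with $0<a\le b$, then for every $\theta$,
$$H_f(\theta)\ge\Big(\frac ab(1-e^{-b})-7\epsilon\Big)\mathrm{OPT}-2T\,\mathrm{Gap}(\theta).$$
Up to $7\epsilon$, its stationary points therefore attain $1-e^{-\alpha}$ and $\gamma^2(1-e^{-\phi})/\phi$ in the respective classes.

**2)** Every feasible set is returned with probability at least $1-\epsilon$ at some $\theta$.

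**Remark 3.** Here $H_f$ is affine in the parameters of each community. Its stationary points thus correspond to the mixed Nash equilibria of a game in which each community chooses a list of $T$ actions, the time $t$ is a public signal, and everyone receives the true welfare. For submodular welfare, every equilibrium has ratio at least $1-1/e-7\epsilon$, and the best has ratio at least $1-\epsilon$.

### D. Gradient Ascent from an Arbitrary Point

**Corollary 1 (Proof in Appendix D).** Fix the class parameters, and consider either construction. From any initial point, projected gradient ascent on $H_f$, with exact gradients and a suitable constant step size, never decreases the expected value of the output. After $\mathrm{poly}(n,1/\epsilon)$ steps, every iterate meets the stationary-point guarantee up to a further $\epsilon\,\mathrm{OPT}$.

## V. Limits of Lossless Relaxations

### A. Arbitrary Parametrizations

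The next theorem allows any sampler, efficient or not, with arbitrarily large derivatives.

**Theorem 3 (Proof in Appendix E).** Fix $\alpha\in(0,1]$, $\gamma\in(0,1)$ and $\epsilon>0$. There are a community size and a constant $c_0>0$ such that, for all large $K$, every lossless relaxation of dimension at most $e^{c_0n}$ satisfies the following.

**1)** Some $\alpha$-weakly DR-submodular $f$ has a stationary point of value at most $(1-e^{-\alpha}+\epsilon)\mathrm{OPT}$.

**2)** If $\mu_\theta$ returns some base with probability one, then for some $\alpha$-weakly DR-submodular $f$, the point $\theta$ is stationary with value at most $(\frac{\alpha^2}{1+\alpha^2}+\epsilon)\mathrm{OPT}$.

**3)** Under the same hypothesis, for some $\gamma$-weakly submodular $f$, the point $\theta$ is stationary with value at most $\epsilon\,\mathrm{OPT}$.

In each case, $\mathrm{OPT}>0$.

**Remark 4.** Every exact relaxation meets the hypothesis of parts 2) and 3), as one sees by taking $f(S)=|S\cap A|$ for a base $A$. So for every $\alpha$, the ME has the best possible stationary-point guarantee among exact relaxations of subexponential dimension.

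**Remark 5.** "Probability one" cannot be weakened. Let $H_f$ be the Rotating ME and fix any $s_0\in(0,1)$. The relaxation $(1-s)F(x)+sH_f(\theta)$, with $s\in[s_0,1]$, can return any base with probability at least $1-s_0$. At each of its stationary points, $\theta$ is stationary for $H_f$, and either $s=1$ or $F(x)\ge H_f(\theta)$. It therefore keeps the ratio $\rho-5\epsilon$.

### B. The Number of Components

An *$M$-component mixture* is a lossless relaxation on a domain $\mathcal L\times P^M$ of the following form. The control $\lambda\in\mathcal L$, of any dimension, determines a distribution $q_\lambda$ on $[M]\times[0,1]$. One draws $(j,z)\sim q_\lambda$ and samples from $zy_j$. The Rotating ME is an example, with $z=0$ representing the output $\emptyset$.

**Theorem 4 (Proof in Appendix F).** Let $K\ge4$, and let each community have at least $M+1$ elements. For every $M$-component mixture, some monotone submodular $f$ has a stationary point of ratio at most
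$$1-\Big(1-\frac1K\Big)^K-\frac1{2800M}.$$
If $M=1$, some such $f$ has a stationary point of ratio at most $K/(2K-1)$.

Consequently, guaranteeing $1-1/e-\epsilon$ for all $K$ requires $M\ge1/(2800\epsilon)$. Theorem 1 matches this up to a factor $O(\log(1/\epsilon))$.

## VI. Conclusion

For $\alpha$-weakly DR-submodular objectives, the best stationary-point guarantee of a lossless relaxation of subexponential dimension is $1-e^{-\alpha}$, up to an arbitrarily small loss. Exactness lowers it to $\frac{\alpha^2}{1+\alpha^2}$. These are results about landscapes, and we claim no improvement in query complexity. We have not determined the best guarantee of inexact relaxations for $\gamma$-weakly submodular objectives, or whether Theorem 1 extends to general matroids when $\alpha<1$.

## References

[1] Q. Zhang, W. Huang, Y. Sun, Y. Shu, Y. Yu and D. Tao. Multinoulli extension: A lossless continuous relaxation for partition-constrained subset selection. arXiv:2603.21492, 2026.

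[2] H. Hassani, M. Soltanolkotabi and A. Karbasi. Gradient methods for submodular maximization. NeurIPS, 2017.

[3] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. SIAM J. Comput., 2014.

[4] Q. Zhang, Z. Deng, Z. Chen, H. Hu and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. ICML, 2022.

[5] Z. Wan, J. Zhang, W. Chen, X. Sun and Z. Zhang. Bandit multi-linear DR-submodular maximization and its applications on adversarial submodular bandits. ICML, 2023.

[6] Q. Zhang et al. Effective policy learning for multi-agent online coordination beyond submodular objectives. arXiv:2509.22596, 2025.

[7] J. Liu, Y. Yang, L. Ballotta, F. Li, Y. Tang and R. Carli. Submodular multi-agent reinforcement learning for effective online distributed task allocation. arXiv:2605.13269, 2026.

[8] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput., 2011.

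[9] C. Harshaw, M. Feldman, J. Ward and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. ICML, 2019.

[10] T. Thiery and J. Ward. Two-sided weak submodularity for matroid constrained optimization and regression. COLT, 2022.

[11] S. Fu, Y. Qiao, D. Tao, Z. Wan and Q. Zhang. Poisson exchange beyond submodularity: Effective approximation algorithms for offline and online subset selection over matroids. arXiv:2609.24569, 2026.

[12] C. Caramanis, D. Fotakis, A. Kalavasis, V. Kontonis and C. Tzamos. Optimizing solution-samplers for combinatorial problems: The landscape of policy-gradient methods. NeurIPS, 2023.

[13] V. Ramaswamy, D. Paccagnan and J. R. Marden. Multiagent coverage problems: The trade-off between anarchy and stability. arXiv:1710.01409.

[14] G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. Math. Oper. Res., 1978.

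[15] J. Lindenstrauss and L. Tzafriri. *Classical Banach Spaces I*. Springer, 1977.

## Appendix

### A. Proof of Lemma 1

Let $O=\{o_1,\dots,o_K\}$ be an optimal base with $o_k\in\mathcal V_k$, and sample $S$ from $zy$. Put $\Lambda_k=\max_{v\in\mathcal V_k}\partial_vF(zy)$, so that $\Lambda(zy)=\sum_k\Lambda_k$.

In the weakly DR case,
$$f(o_k|S_{-k})\ge\alpha f(o_k|S\cup\{o_1,\dots,o_{k-1}\}).$$
The right sides sum to $\alpha f(O|S)\ge\alpha(\mathrm{OPT}-f(S))$. Taking expectations and using (1) proves the claim.

In the other case, let $o,e\notin A$ be distinct. Applying the two defining inequalities to $A\subseteq A+o+e$ gives $\zeta f(\{o,e\}|A)\le f(o|A)+f(e|A)$. Hence
$$f(o|A+e)\le\zeta^{-1}f(o|A)+(\zeta^{-1}-1)f(e|A),$$
which also holds when $e=o$.

The draw of community $k$ is independent of $S_{-k}$. Conditioned on this draw, the mean of $f(o_k|S)$ is at most $\Lambda_k$ if the draw is empty, and at most $(2/\zeta-1)\Lambda_k$ otherwise. The draw is nonempty with probability at most $z$. Therefore
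$$\gamma\big(\mathrm{OPT}-F(zy)\big)\le\sum_k\mathbb Ef(o_k|S)\le\Big(1+\frac{2(1-\zeta)z}{\zeta}\Big)\Lambda(zy).\qquad\blacksquare$$

### B. Proof of Theorem 1

**Validity.** The ages are $s,s+1,\dots,s+M-1$ for some $s\in[0,1)$. Hence $\sum_jw(t_j)\le c\sum_{i\ge0}e^{-\epsilon i}=1$, and
$$\sum_j\sigma'(t_j)=\sum_j\sigma'(M-t_j)=1.\tag{3}$$

A nonempty set $S$ has probability $\sum_jw(t_j)p_S(z(t_j)y_j)$, where $p_S$ is a polynomial with $p_S(0)=0$. At age $0$ we have $z=z'=0$, and at age $M$ we have $w=w'=0$. So each summand vanishes together with its gradient at both ends of the cycle. Thus $\mu$ is periodic and continuously differentiable, with Lipschitz derivative.

**1)** Normalize $\mathrm{OPT}=1$. Since $u'=au$, we have $a(z)u(z)z'=\rho\sigma'$. Also $\sigma(M-t)=1$ whenever $\sigma'(t)\ne0$. It follows that
$$w\,a(z)z'=c\,e^{-\epsilon t}\rho\,\sigma'(t),\qquad w'=-\epsilon w+w\,a(z)z'-c\,e^{-\epsilon t}u(z)\sigma'(M-t).\tag{4}$$

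A subscript $j$ denotes evaluation at component $j$; for example, $F_j=F(z_jy_j)$ and $a_j=a(z_j)$. Put $\Delta_j=\Lambda(z_jy_j)-\langle\nabla F_j,y_j\rangle\ge0$. Then
$$\mathrm{Gap}(\theta)=|\partial_\lambda H_f|+\sum_jw_jz_j\Delta_j.\tag{5}$$

The last term of $w'$ in (4) is nonzero only for $t>M-2$, where $e^{-\epsilon t}\le\epsilon$. Using (3) and $0\le F\le1$, we obtain
$$\partial_\lambda H_f+\epsilon H_f\ge\sum_jw_jz_j'\big(a_jF_j+\langle\nabla F_j,y_j\rangle\big)-c\epsilon.$$
Every summand is nonnegative, so we may keep only the indices in $J=\{j:t_j\ge\epsilon\}$. By Lemma 1, each bracket is at least $a_j-\Delta_j$.

The omitted index, if there is one, contributes at most $\epsilon$ to the first sum in (3). Thus (4) gives
$$\sum_{j\in J}w_jz_j'a_j\ge c\,e^{-2\epsilon}(1-\epsilon)\rho\ge c(\rho-3\epsilon).$$

Next, $\rho\sigma=u(z)-u(0)\le z\max u'$ and $z'\le\rho\sigma'/\min u'$. For $t\ge\epsilon$, this yields $z'/z\le C\sigma'/\sigma\le2C/\epsilon$. Together with (5),
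$$\epsilon H_f\ge c(\rho-4\epsilon)-\frac{2C}{\epsilon}\mathrm{Gap}(\theta).$$
Divide by $\epsilon$ and use $1-\epsilon/2\le c/\epsilon\le1$.

**2)** Take $\lambda=0$ and all $y_j=\mathbf 1_S$. The components of ages $2,\dots,M-2$ return $S$. Their total weight is $e^{-2\epsilon}-e^{-\epsilon(M-1)}\ge1-3\epsilon$. $\blacksquare$

### C. Proof of Theorem 2

Each $x_t$ lies in $P$ and is linear in $\theta$, which gives the first assertion. Normalize $\mathrm{OPT}=1$, and put $Z=\sum_tw_t$, $g_t=F(x_t)$ and $\Gamma=Z\,\mathrm{Gap}(\theta)$. Note that $Z\le T$ and $\kappa Z\le1+\epsilon$.

By linearity, the trajectory $(x_t')$ of any other parameter satisfies
$$\Gamma\ge\sum_tw_t\langle\nabla F(x_t),x_t'-x_t\rangle.\tag{6}$$

Let $d$ be a difference of two priors. The second derivative of $F$ along $d$ is a sum over ordered pairs of distinct communities. Each term is a mixed difference of four values of $F$ in $[0,1]$, so the sum has absolute value at most $2K^2$. Whenever $x,x+\eta d\in P$, we therefore have
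$$\langle\nabla F(x),\eta d\rangle\ge F(x+\eta d)-F(x)-K^2\eta^2.\tag{7}$$

**1)** We apply (6) to two shifts in time, a standard type of variation in optimal control.

*Inserting the optimum.* Fix $s\in[m]$. Insert $\mathbf 1_O$ at position $s$, move $v_s,\dots,v_{m-1}$ one place later, and discard $v_m$. The trajectory is unchanged before $s$, and
$$x_t'=x_{t-1}+\frac{\mathbf 1_O}m\quad(s\le t\le m),\qquad x_t'-x_t=(1-\delta)^{t-m}\frac{\mathbf 1_O-v_m}m\quad(t>m).$$

By (1), the times $t>m$ contribute at least $-K/(\delta m)\ge-\epsilon$ to (6). By (2) and (7), each time $s\le t\le m$ contributes at least
$$g_{t-1}-g_t+\frac{a-bg_t}{m}-\frac{K^2}{m^2}.$$
Since $K^2/m\le\epsilon$,
$$g_{s-1}+\frac1m\sum_{t=s}^m(a-bg_t)\le Y:=g_m+\Gamma+2\epsilon.$$
This also holds trivially for $s=m+1$.

For $0\le s\le m$, define $h_s=Y-\frac1m\sum_{t=s+1}^m(a-bg_t)$. Then $h_s\ge g_s\ge0$ and $h_m=Y$. Moreover,
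$$h_s-h_{s-1}=\frac{a-bg_s}m\ge\frac{a-bh_s}m,$$
so $(1+b/m)(a/b-h_s)\le a/b-h_{s-1}$. Iterating gives $Y\ge\frac ab\big(1-(1+b/m)^{-m}\big)$.

At its maximum over $b\ge0$, the function $(1+b/m)^{-m}-e^{-b}$ has zero derivative, and hence equals $be^{-b}/m\le\epsilon$. Since $a\le b$, we conclude that
$$g_m\ge\frac ab(1-e^{-b})-3\epsilon-\Gamma.\tag{8}$$

*Inserting a pause.* Insert the prior $x_m$ at position $m+1$, move the subsequent entries one place later, and discard $v_T$. For $t>m$, we get $x_t'=x_{t-1}=x_t+\delta(x_{t-1}-v_t)$. The weighted errors in (7) total at most $K^2\delta^2/\kappa\le\epsilon$. With $q=1-\kappa$, inequality (6) gives
$$\Gamma+\epsilon\ge\sum_{j=1}^Nq^j(g_{m+j-1}-g_{m+j})=qg_m-q^{N+1}g_T-\kappa\sum_{j=1}^Nq^jg_{m+j}.$$
Here $qg_m\ge g_m-\epsilon$ and $q^{N+1}\le\epsilon$. The last subtracted term is at most $\kappa ZH_f\le H_f+\epsilon$. Thus $H_f\ge g_m-4\epsilon-\Gamma$, and (8) completes the proof.

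**2)** If all $v_t=\mathbf 1_S$, then $x_t=\mathbf 1_S$ for $t\ge m$. Since $Z\ge m-1+(1-\epsilon)/\kappa\ge(m-1)/\epsilon$, the earlier times have total probability at most $\epsilon$. $\blacksquare$

### D. Proof of Corollary 1

The first and second partial derivatives of $F$ are at most $2\,\mathrm{OPT}$ in absolute value. By the chain rule, in both constructions $\nabla H_f$ is $L$-Lipschitz with $L=\mathrm{poly}(n,1/\epsilon)\,\mathrm{OPT}$.

Let $\theta^+$ be the projection of $\theta+\nabla H_f(\theta)/L$ onto $\Theta$. For every $\theta'\in\Theta$,
$$\langle\nabla H_f(\theta),\theta'-\theta^+\rangle\le L\langle\theta^+-\theta,\theta'-\theta^+\rangle.$$
Together with the Lipschitz bound, this gives
$$H_f(\theta^+)\ge H_f(\theta)+\tfrac L2\|\theta^+-\theta\|_2^2,\qquad\mathrm{Gap}(\theta^+)\le2L\sqrt D\,\|\theta^+-\theta\|_2.$$
So one of the first $I$ iterates has gap at most $\sqrt{8LD\,\mathrm{OPT}/I}$. Apply Theorem 1 or 2 at that iterate. All later iterates have at least its value. $\blacksquare$

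### E. Proof of Theorem 3

We hide a random optimal base, as in oracle lower bounds [9], [14]. We then add a tiny correction that makes the gradient exactly equal to that of a reference function.

Fix a small $\tau\in(0,1/4]$, and give each community $\lceil2/\tau\rceil+1$ elements. Fix a base $A$; in parts 2) and 3), it is the base returned by $\mu_\theta$. Choose $O$ uniformly among the bases disjoint from $A$. For each $S\in\mathcal C$, Hoeffding's inequality gives
$$\Pr\big(|S\cap O|>\tau K\big)\le e^{-\tau^2K/2}.\tag{9}$$
Assume $D\le e^{\tau^2K/4}$. For large $K$, we then have $(D+1)e^{-\tau^2K/2}\le\tau/(2n^2)$.

Put $\psi(S)=\tau\big(1-(1-|S|/n)^2\big)$. Its marginals are at least $\tau/n^2$, and its second differences equal $-2\tau/n^2$. Hence $\psi+\omega$ is monotone submodular whenever $\|\omega\|_\infty\le\tau/(2n^2)$. Adding a monotone submodular function preserves both classes in the theorem.

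**Lemma 2.** For each $O$, let $f_O$ belong to one of these classes, and let $h_O:\mathcal C\to\mathbb R$. Suppose that:

- $|f_O-h_O|\le1$ on $\mathcal C$;
- $f_O(S)=h_O(S)$ for every feasible $S$ with $|S\cap O|\le\tau K$;
- one point $\theta$ maximizes $H_{h_O+\psi}$ for every $O$.

Then there are a base $O$ and a function $f$ in the same class such that $\theta$ is stationary for $H_f$, $f(O)\ge f_O(O)$, and $H_f(\theta)\le\max_{\mathcal C}h_O+2\tau$.

*Proof.* Let $W\subseteq\ell_1(\mathcal C)$ be spanned by $\mu_\theta$ and its partial derivatives at $\theta$. Then $\dim W\le D+1$.

Auerbach's lemma [15] states that every finite-dimensional normed space has a basis of unit vectors whose dual functionals also have norm one. Take such a basis $(\nu_i)$ of $W$. By the Hahn–Banach theorem, the dual functionals extend to functions $\varphi_i$ on $\mathcal C$ with $\|\varphi_i\|_\infty=1$. Define
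$$\omega=-\sum_i\langle\nu_i,f_O-h_O\rangle\,\varphi_i,$$
extended by zero outside $\mathcal C$. Then $f_O+\omega-h_O$ annihilates $W$.

The basis does not depend on $O$, so (9) gives
$$\mathbb E_O\|\omega\|_\infty\le\sum_i\sum_{S\in\mathcal C}|\nu_i(S)|\,\mathbb E_O|f_O(S)-h_O(S)|\le\frac{\tau}{2n^2}.$$
Fix $O$ for which $\|\omega\|_\infty$ meets this bound, and let $f=f_O+\psi+\omega-\omega(\emptyset)$. This function belongs to the class and satisfies $f\ge f_O$.

At $\theta$, the gradient of $H_f$ equals that of $H_{h_O+\psi}$, so $\theta$ is stationary. Finally, $H_f(\theta)=H_{h_O+\psi}(\theta)-\omega(\emptyset)\le\max h_O+2\tau$. $\blacksquare$

**1)** We use a variant of the instance in [9]. Put
$$e(S)=\max\{0,|S\cap O|-\lfloor\tau K\rfloor\},\qquad p(S)=(1-\alpha/K)^{|S|-e(S)},$$
$$f_O(S)=1-p(S)\big(1-e(S)/K\big),\qquad h_O(S)=1-(1-\alpha/K)^{|S|}.$$
An element outside $O$ has marginal $\frac\alpha K(1-f_O(S))$. An element of $O$ has marginal either $\alpha p(S)/K$ or $p(S)/K$. Both $1-f_O$ and $p$ are nonnegative and nonincreasing, so $f_O$ is monotone and $\alpha$-weakly DR-submodular.

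The function $h_O$ does not depend on $O$, so Lemma 2 applies at any maximizer of $H_{h_O+\psi}$. Since $f_O(O)\ge1-\tau$, the resulting ratio is at most
$$\frac{1-(1-\alpha/K)^K+2\tau}{1-\tau}.$$

For the other two parts, write $s=|S\cap A|/K$ and $t=|S\cap O|/K$. Feasible sets have $s+t\le1$. Take $h_O=\min\{f_O,f_O(A)\}$. The base $A$ maximizes $h_O+\psi$ on $\mathcal C$, so the given $\theta$ maximizes $H_{h_O+\psi}$. Both instances below satisfy $|f_O-h_O|\le1$. It remains to check class membership and the property
$$f_O(S)\le f_O(A)\quad\text{for feasible }S\text{ with }t\le\tau.\tag{10}$$

**2)** Let $c=\alpha^2/(1+\alpha^2-\tau)$. Then $c(1-\tau)=\alpha^2(1-c)$ and $c\le\min\{\alpha,4/7\}$. Define continuous piecewise linear functions with $g(0)=l(0)=0$ as follows:

- $g$ has slope $c$ on $[0,1-\tau]$ and slope $c/\alpha$ afterwards;
- $l$ has slope $\alpha$ on $[0,\tau]$ and slope $1$ afterwards.

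Thus $c\le g(1)\le c+\tau<1$ and $1-\tau\le l(1)\le1$. Put
$$f_O=1-(1-g(s))(1-l(t)).$$
The marginal of an element of $A$ or $O$ is an increment of $g$ or $l$, multiplied by a nonnegative nonincreasing factor. The increments of each function differ by a factor of at most $1/\alpha$. So $f_O$ is monotone and $\alpha$-weakly DR-submodular.

If $t\le\tau$ and $s\le1-t$, then
$$1-f_O(S)\ge\Big(1-g(1)+\frac{ct}\alpha\Big)(1-\alpha t)\ge1-g(1)+\frac t\alpha\big(c(1-\tau)-\alpha^2(1-c)\big)=1-g(1).$$
This proves (10). The resulting ratio is at most $(c+3\tau)/(1-\tau)$.

**3)** We use a function with very large final marginals, as in the example of unbounded $\beta$ in [10]. Let $r_0=0$ and $r_i=\prod_{j=i+1}^K(1-\gamma/j)$ for $1\le i\le K$. Put
$$f_O(S)=\tau^{1-\gamma}\big(1-r_{|A\setminus S|}\big)+t.$$
For $i\ge1$, the quotient $r_i/i$ is nonincreasing, and $r_i-r_{i-1}\ge\gamma r_i/i$. For $1\le j\le i$, it follows that
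$$\gamma(r_i-r_{i-j})\le\gamma jr_i/i\le j(r_i-r_{i-1}).$$
Since $t$ is modular, $f_O$ is monotone and $\gamma$-weakly submodular.

Bernoulli's inequality $1-\gamma/j\ge(1-1/j)^\gamma$ gives $r_i\ge(i/K)^\gamma$. A feasible set misses at least $tK$ elements of $A$. For $t\le\tau$, therefore,
$$f_O(S)\le\tau^{1-\gamma}(1-t^\gamma)+t\le\tau^{1-\gamma}=f_O(A).$$
This proves (10). Since $f_O(O)=1$, the resulting ratio is at most $\tau^{1-\gamma}+2\tau$.

Taking $\tau$ small and then $K$ large proves all three parts. $\blacksquare$

### F. Proof of Theorem 4

We make each heavily used component slightly worse while keeping its prior stationary. A potential function lets us do this at a stationary value of the control.

**The instances.** Choose disjoint bases $A_1,\dots,A_M,O$, and fix $y_j=\mathbf 1_{A_j}$. Let $\eta=1/(1400M)$. For $\xi\in[0,1]^M$, define
$$R_j(i)=\Big(1-\frac1K\Big)^i+\eta\xi_j\Big(\frac{4i}K-\frac{3i(i-1)}{K(K-1)}\Big),$$
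$$f_\xi(S)=1-\Big(1-\frac{|S\cap O|}K\Big)\prod_jR_j(|S\cap A_j|).$$
On $\{0,\dots,K\}$, each $R_j$ is positive. Its first differences are at most $(4\eta-1/e)/K<0$, and its second differences are at least $(1/e-8\eta)/K^2>0$. So $f_\xi$ is monotone submodular, with $\mathrm{OPT}=f_\xi(O)=1$.

With $g(z)=1-(1-z/K)^K$ and $\chi(z)=4z-3z^2$, we have
$$F(zy_j)=g(z)-\eta\xi_j\chi(z),\qquad z\le\chi(z)\le4/3.$$

**Stationarity in the priors.** At $zy_j$, the partial derivatives for an element of $A_j$ and an element of $O$ are, respectively,
$$\frac{g'(z)-\eta\xi_j\chi'(z)}K\qquad\text{and}\qquad\frac{g'(z)+\eta\xi_j\big(\chi(z)-z\chi'(z)/K\big)}K.$$
Every element outside $A_j\cup O$ has a partial derivative no larger than the second. All partial derivatives are nonnegative.

The first expression minus the second is $\eta\xi_jd(z)/K$, where
$$z\,d(z)=3z^3+2z^2-4z+\frac{z^2(4-6z)}K\ge\frac12-9(1-z).$$
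To see the inequality, bound the convex cubic by its tangent at $1$, and the last term by $-2/K$.

The gradient of $H_{f_\xi}$ in $y_j$ is the integral of $z\nabla F(zy_j)$ over component $j$. Let $\pi_j$ be the probability of this component under $q_\lambda$. Then $y_j$ is stationary provided that
$$\xi_j=0\quad\text{or}\quad\pi_j\ge18\int(1-z)\,dq_\lambda.\tag{11}$$

**Stationarity in the control.** Put $G(\lambda)=\int g(z)\,dq_\lambda$ and $W_j(\lambda)=\int\chi(z)\,q_\lambda(j,dz)$. For $1\le i\le K$, the moment $\int z^i\,q_\lambda(j,dz)$ is the probability that the output contains $i$ specified elements of $A_j$. Hence $G$ and $W_j$ are linear functions of $\mu$, and inherit its smoothness and periodicity.

If $\max G\le g(1)-\eta$, take $\xi=0$ and a maximizer of $G$. This point is stationary and proves the bound.

Otherwise, choose a continuously differentiable function $\Phi$ with $\Phi(0)=0$ and $0\le\Phi'\le1$, such that $\Phi'=0$ on $[0,\frac1{8M}]$ and $\Phi'=1$ on $[\frac1{4M},\infty)$. Let $\lambda^*$ maximize
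$$\Psi=G-\eta\sum_j\Phi(W_j),$$
and set $\xi_j=\Phi'(W_j(\lambda^*))$. At $\lambda^*$, the function $H_{f_\xi}=G-\eta\sum_j\xi_jW_j$ has the same gradient in $\lambda$ as $\Psi$. So the control is stationary.

Since $\sum_jW_j\le4/3$, we have $G(\lambda^*)\ge\max\Psi\ge g(1)-\frac73\eta$. Also $g(1)-g(z)\ge(1-z)/e$. Together, these give
$$\int(1-z)\,dq_{\lambda^*}\le7\eta.$$
If $\xi_j>0$, then $\pi_j\ge\frac34W_j\ge\frac3{32M}\ge126\eta$. Thus (11) holds, and the whole point is stationary.

Finally, $\sum_j\xi_jW_j\ge\sum_jW_j-\frac14\ge\frac34-7\eta\ge\frac12$. The value is therefore at most $g(1)-\eta/2$, as required.

**One component.** Let $\lambda$ maximize $\bar z=\int z\,dq_\lambda$, and put $c=1/(1+\bar z(1-1/K))$. Take $y_1=\mathbf 1_{A_1}$ and
$$f(S)=1-\Big(1-\frac{c|S\cap A_1|}K\Big)\Big(1-\frac{|S\cap O|}K\Big).$$
This function is monotone submodular with $\mathrm{OPT}=1$. Since $F(zy_1)=cz$, the control is stationary.

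In each community, the partial derivative of $H_f$ for the element of $A_1$ exceeds that for the element of $O$ by
$$\frac1K\int z\big(c-1+cz(1-1/K)\big)\,dq_\lambda.$$
This is nonnegative because $\int z^2dq_\lambda\ge\bar z^2$. So the prior is stationary too, and the value is $c\bar z\le K/(2K-1)$. $\blacksquare$
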